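\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\usepackage{tikz}
\usepackage[font=small]{caption}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
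\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\balpha}{\bm{\alpha}}
\DeclareMathOperator{\diag}{diag}

\title{Arbitrarily Weak Congestion Can Cause Riccati Blow-Up\\ in Competitive Battery Energy Storage Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the well-posedness results of Hu, Ludkovski and Zhang for their linear-quadratic battery dispatch game can be extended. We construct a market of four operators without rate penalties whose price impact weights all equal $1$ or $1-\eta$. For every $\eta\in(0,1)$ and every horizon, its Riccati system blows up once two designated operators have a large enough common terminal penalty. Under nondegenerate noise, the game then has no Nash equilibrium in feedback strategies of linear growth, although it has a unique open-loop equilibrium. The example is stable under perturbation. It comes from a closed-form existence threshold for a class of markets in which the only state-of-charge costs are equal terminal penalties on two operators. We also show that the sufficient condition of positive semidefinite aggregate impact cannot be relaxed by any margin uniform in the number of operators. Finally, when these two penalties, of size $g$, are the only ones in the four-operator market, the critical horizon is $g^{-1}\exp\{(10\pi/\sqrt{21}+o(1))/\eta\}$ as $\eta\downarrow0$.
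\end{abstract}

\noindent\textbf{Keywords:} battery energy storage system (BESS), feedback Nash equilibrium, coupled Riccati equations, finite-time blow-up, locational price impact

\section{Introduction}

A large fleet of battery energy storage systems (BESSs) moves the prices at which it trades. On a congested grid the effect depends on location: a discharging battery lowers the price of a close neighbor more than that of a distant competitor. Equilibrium models are used to quantify these effects, so one needs to know which patterns of price impact are compatible with an equilibrium.

\citet{HLZ} introduced an $N$-operator stochastic game in which congestion is described by a matrix $\bW$ of impact weights, the all-ones matrix being a market with a single price. They reduce the feedback Nash equilibrium to a coupled Riccati system. They prove that this system is solvable on every horizon for $N\ge5$ identical operators facing a single price (their Proposition~3.5). For general markets they obtain a short horizon (their Proposition~3.2), which shrinks like $1/c_4$ as the terminal penalty $c_4$ grows. The penalty is meant to be large, since it stands in for an end-of-day target on the state-of-charge (SOC). One might expect the short horizon to be an artifact of the proof, at least when $\bW$ is close to the all-ones matrix or when the open-loop game has a strongly convex potential.

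In this article, we show that this expectation fails even when both conditions hold. Take four operators with no rate penalty, start from a single price, and lower two of the six cross weights from $1$ to $1-\eta$. However small $\eta$ is, a large enough terminal penalty on two of the operators makes the Riccati system blow up within any prescribed horizon (Theorem~\ref{thm:ring}). Under nondegenerate noise, no equilibrium in feedback strategies of linear growth remains, affine or otherwise. The order $1/c_4$ in the general bound of \citet{HLZ} is therefore optimal, arbitrarily close to their base case.

Several positive results are known for related games. For identical traders with a common instantaneous impact, \citet{MMN} construct a stationary closed-loop equilibrium when the impact is small. \citet{FB} prove solvability on every horizon for an execution game with transient cross-asset impact among traders who differ in their beliefs. They obtain a priori bounds from the absence of price manipulation in the sense of \citet{HS}. For games coupled through the states, \citet{CR} and \citet{Red} obtain bounds for many players under monotonicity conditions, and \citet{HLZhou} study Riccati systems on graphs. In the battery game, the counterpart of the no-manipulation condition is that $\bW$ plus the diagonal matrix of rate penalties be positive semidefinite. We record its sufficiency as a benchmark (Proposition~\ref{prop:bench}). Our subject is what happens just outside it.

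On the negative side, open-loop and closed-loop solvability are known to differ in general linear-quadratic games \citep{SY}. With transient impact and no cost on the trading rate, even open-loop equilibria can fail to exist \citep{SSZ,CN}. In our examples, impact is instantaneous, the open-loop game is well posed on every horizon, and the data are arbitrarily close to a market that always has a feedback equilibrium. We are not aware of an earlier example of this kind, or of an exact existence threshold for the feedback game with locational impact.

Our main tool is such a threshold. We consider two symmetrically placed operators with a terminal target, trading among operators who have no SOC costs. The Riccati system then reduces to three equations with two parameters, a residual own impact $m$ and a residual cross impact $w\ge0$. For $0<m<1$ it is globally solvable exactly when $w\le w^*(m)$, for an explicit algebraic function $w^*$ (Theorem~\ref{thm:threshold}). The curve $w=w^*(m)$ touches the boundary $w=m$ of the semidefinite region at $m=1/3$. This contact point is the single-price market with four operators, which explains the example. We then prove that the blow-up survives small perturbations of the weights and penalties (Theorem~\ref{thm:stable}), that the semidefiniteness benchmark is sharp for every common rate penalty (Theorem~\ref{thm:sharp}), and that the critical horizon of the basic four-operator example is exponential in $1/\eta$, with an exact constant (Theorem~\ref{thm:lifespan}).

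Section~\ref{sec:model} recalls the model. Section~\ref{sec:riccati} links equilibrium to the Riccati system and states the threshold. Section~\ref{sec:congestion} gives the examples, Section~\ref{sec:asymptotics} treats weak congestion, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\section{Power Market with Locational Price Impact}\label{sec:model}

We use the model of \citet{HLZ}, with a price sensitivity that is common to all operators and normalized to $c_1=1$.

\subsection{State Dynamics}

The exogenous supply $Q_t$ and the SOC $S^i_t$ of operator $i=1,\dots,N$ start from deterministic values and follow
\begin{align*}
dQ_t&=\kappa(\theta(t)-Q_t)\,dt+\sigma^0dB^0_t,\\
dS^i_t&=\big(a^i(t)+b^i(t)Q_t+\alpha^i_t\big)\,dt+\sigma^i\big(\rho^i\,dB^0_t+\sqrt{1-(\rho^i)^2}\,dB^i_t\big).
\end{align*}
Here $\alpha^i$ is the charging rate and $B=(B^0,\dots,B^N)$ is a standard Brownian motion. All deterministic functions of time are continuous. We assume throughout that the noise is \emph{nondegenerate}: $\sigma^0>0$, $\sigma^i>0$ and $|\rho^i|<1$. The state $\Xi_t=(Q_t,\bS_t)$ then has a constant invertible volatility matrix $\Sigma$.

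An \emph{admissible feedback} is a progressively measurable functional $\alpha^i$ of the path of $\Xi$ such that
\begin{equation}\label{eq:growth}
|\alpha^i_t|\le C(1+|\Xi_t|),\qquad 0\le t\le T,
\end{equation}
for some constant $C$. This includes all Borel Markov feedbacks of linear growth. For each admissible profile, the state equation has a weak solution that is unique in law, and this law is equivalent to that of $\Xi_0+\Sigma B$ \citep[Section~5.3]{KS}.

\subsection{Economic Objective}

Operator $i$ trades at the price $P^i_t=\bar P^i-Q_t+\sum_jw_{ij}\alpha^j_t$ and minimizes
\begin{equation}\label{eq:cost}
J^i(\balpha)=\E\Big[\int_0^T\!\big\{P^i_t\alpha^i_t+c_2^i(\alpha^i_t)^2+c_3^i(S^i_t-\zeta^i(t))^2\big\}dt+c_4^i(S^i_T-\zeta^i(T))^2\Big],
\end{equation}
where $c^i_2,c^i_3,c^i_4\ge0$. The \emph{weight matrix} $\bW=(w_{ij})$ is always symmetric, with $w_{ii}=1$ and $w_{ij}\in[0,1]$. Set
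\[
\gamma_i:=1+c_2^i,\qquad \bA:=\bW+\diag(\bc_2),\qquad \bG:=\bA+\diag(\gamma_1,\dots,\gamma_N).
\]
The quadratic trading cost of operator $i$ is $\alpha^i(\bA\balpha)_i$, and its derivative in $\alpha^i$ is $(\bG\balpha)_i$. Thus $\bA$ describes the aggregate cost of the fleet, while $\bG$ describes individual incentives. We assume throughout that $\bG\succ0$, and we verify this in each example.

A \emph{feedback equilibrium} is a profile of admissible feedbacks in which no operator can lower her cost by switching to another admissible feedback. An \emph{open-loop equilibrium} is defined in the same way, with square-integrable processes that are progressively measurable for the filtration of $B$ as strategies.

\section{Riccati System and Its Lifespan}\label{sec:riccati}

We begin with arbitrary markets and then specialize to a class that can be classified exactly. The proofs are in Appendix~\ref{app:riccati}.

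\subsection{General Heterogeneous Agents}

Let $\tau=T-t$, and let a prime denote $d/d\tau$. Put $\bE_i=\be_i\be_i^\top$ and $\bA^i=\frac12(\bE_i\bA+\bA\bE_i)$. In Theorem~3.1 of \citet{HLZ}, the value function $V^i$ is a quadratic polynomial in $(q,\bs)$. Its part $\bs^\top\bP^i\bs$ solves
\begin{equation}\label{eq:riccati}
\begin{gathered}
(\bP^i)'=c_3^i\bE_i+\bK^\top\bA^i\bK-\bP^i\bK-\bK^\top\bP^i,\qquad \bP^i(0)=c_4^i\bE_i,\\
\bK:=2\bG^{-1}\sum_{j=1}^N\bE_j\bP^j.
\end{gathered}
\end{equation}
The other coefficients are found by solving linear equations, so they exist as long as the $\bP^i$ do. The candidate equilibrium $\hat\balpha$ is the affine feedback determined by
\begin{equation}\label{eq:foc}
(\bG\hat\balpha)_i=q-\bar P^i-\partial_{s^i}V^i,\qquad i=1,\dots,N,
\end{equation}
and its dependence on $\bs$ is $-\bK\bs$. The \emph{lifespan} $\tau^*\in(0,\infty]$ is the maximal existence time of \eqref{eq:riccati}. It depends only on $(\bW,\bc_2,\bc_3,\bc_4)$. Replacing $\bP^i(\tau)$ by $g^{-1}\bP^i(\tau/g)$ shows that
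\begin{equation}\label{eq:scaling}
\tau^*(\bW,\bc_2,\bc_3,\bc_4)=g^{-1}\,\tau^*(\bW,\bc_2,\bc_3/g^2,\bc_4/g),\qquad g>0.
\end{equation}

Blow-up of \eqref{eq:riccati} rules out more than the quadratic ansatz.

\begin{proposition}\label{prop:equiv}
A feedback equilibrium on $[0,T]$ exists if and only if $T<\tau^*$. In that case every feedback equilibrium agrees with $\hat\balpha(t,\Xi_t)$, $dt\otimes d\PP$-a.e.
\end{proposition}

The proof uses the backward SDE description of Nash equilibria, as in \citet{HLP}. The next statement collects two benchmarks.

\begin{proposition}[Benchmarks]\label{prop:bench}
\begin{enumerate}[(i)]
\item For every $T$ there is a unique open-loop equilibrium.
\item On $[0,\tau^*)$ we have $\bP^i(\tau)\preceq(c_3^i\tau+c_4^i)\bE_i$. If $\bA\succeq0$, then $\tau^*=\infty$.
\end{enumerate}
\end{proposition}

We claim no novelty for these arguments. Part (i) is the usual one for potential games \citep{MS}. Part (ii) combines an upper bound on each value with a lower bound on their sum. This device is familiar for quadratic systems \citep{XZ}, and the hypothesis $\bA\succeq0$ plays the role of the no-manipulation condition in \citet{FB}. Every single-price market satisfies it.

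\subsection{The Case of Two Constrained Operators}\label{sec:pair}

Suppose that only operators 1 and 2 have an SOC target, and only at the terminal time:
\begin{equation}\label{eq:penalties}
\bc_3=\mathbf 0,\qquad \bc_4=(g,g,0,\dots,0)^\top,\qquad g>0.
\end{equation}
Split the indices into $D=\{1,2\}$ and $F=\{3,\dots,N\}$. We assume that the pair is symmetrically placed, in the sense that $\gamma_1=\gamma_2=:\gamma$ and
\begin{equation}\label{eq:schur}
\bG_{DD}-\bG_{DF}\bG_{FF}^{-1}\bG_{FD}=\gamma\begin{bmatrix}1+m&w\\ w&1+m\end{bmatrix},\qquad 0<m<1,\quad w\ge0.
\end{equation}
Once the operators in $F$ have responded, the quadratic trading cost of operator 1 is $\gamma\alpha^1(m\alpha^1+w\alpha^2)$. So $m$ and $w$ are her residual own impact and cross impact. We write
\[
u:=1+m-w,\qquad v:=1+m+w.
\]
Both are positive because $\bG\succ0$.

\begin{theorem}[Exact Threshold]\label{thm:threshold}
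Assume \eqref{eq:penalties}--\eqref{eq:schur}. Then $\tau^*=\infty$ if and only if
\begin{equation}\label{eq:wstar}
w\le w^*(m):=\frac{7+m-\Lambda}{8}\sqrt{m\,(5-m-\Lambda)},\qquad \Lambda:=\sqrt{(1-m)(17-m)}.
\end{equation}
Moreover, $m\le w^*(m)<\min\{2\sqrt m,\,1+m\}$, and $w^*(m)=m$ only for $m=1/3$.
\end{theorem}

Figure~\ref{fig} shows the resulting phase diagram. In the band $w^*(m)<w<1+m$, the open-loop equilibrium exists on every horizon and the feedback equilibrium does not. In the region $m<w\le w^*(m)$, the feedback equilibrium always exists even though $\bA$ is indefinite.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\node[draw,circle,fill=black!15] (n1) at (0,3.2) {1};
\node[draw,circle,fill=black!15] (n2) at (2.4,3.2) {2};
\node[draw,circle] (n3) at (0,0.8) {3};
\node[draw,circle] (n4) at (2.4,0.8) {4};
\draw[thick] (n1)--(n2); \draw[thick] (n2)--(n4);
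\draw[thick] (n4)--(n3); \draw[thick] (n3)--(n1);
\draw[dashed] (n1)--(n4); \draw[dashed] (n2)--(n3);
\begin{scope}[xshift=5.2cm,x=6.5cm,y=2cm]
\fill[black!12] (0,0)--(0.02,0.049)--(0.05,0.082)--(0.1,0.126)--(0.2,0.210)--(0.333,0.333)--(0.5,0.522)--(0.6,0.662)--(0.7,0.830)--(0.8,1.039)--(0.9,1.323)--(0.97,1.636)--(1,2)--(0,1)--cycle;
\draw[thick] (0,0)--(0.02,0.049)--(0.05,0.082)--(0.1,0.126)--(0.2,0.210)--(0.333,0.333)--(0.5,0.522)--(0.6,0.662)--(0.7,0.830)--(0.8,1.039)--(0.9,1.323)--(0.97,1.636)--(1,2);
\draw[dashed] (0,0)--(1,1) node[right] {$w=m$};
\draw[dotted,thick] (0,1)--(1,2) node[right] {$w=1+m$};
\draw[->] (0,0)--(1.08,0) node[right] {$m$};
\draw[->] (0,0)--(0,2.1) node[left] {$w$};
\node[below] at (0.333,0) {$1/3$}; \node[below] at (1,0) {$1$};
\node[left] at (0,1) {$1$};
\node at (0.333,0.333) {$\bullet$};
\node at (0.38,0.92) {$\tau^*<\infty$};
\node at (0.75,0.32) {$\tau^*=\infty$};
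\node[right] at (0.94,1.42) {$w^*(m)$};
\end{scope}
\end{tikzpicture}
\caption{\emph{Left:} the four-operator market \eqref{eq:ring}. Solid edges have weight $1$ and dashed edges have weight $1-\eta$; the shaded operators have the large terminal penalty. \emph{Right:} the threshold of Theorem~\ref{thm:threshold}. The dot is the four-operator market at $\eta=0$.}
\label{fig}
\end{figure}

The assumptions of Theorem~\ref{thm:threshold} are special, and a blow-up found in an invariant subspace need not survive a perturbation. The next result shows that this one does.

\begin{theorem}[Profile and Stability of the Blow-Up]\label{thm:stable}
Assume \eqref{eq:penalties}--\eqref{eq:schur} and $w>w^*(m)$. Let $\bl=\frac12(\be_1-\be_2)$.
\begin{enumerate}[(i)]
\item As $\tau\uparrow\tau^*$, we have $(\tau^*-\tau)\bP^i(\tau)\to\pi_i\bl\bl^\top$, where $\pi_1=\pi_2=-\gamma u^2/(1+u)$ and $\pi_j\le0$ for $j\ge3$.
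\item For every $\epsilon>0$, all markets whose data $(\bW,\bc_2,\bc_3,\bc_4)$ are sufficiently close to the given data have lifespan at most $\tau^*+\epsilon$. They need not satisfy \eqref{eq:penalties} or \eqref{eq:schur}.
\end{enumerate}
\end{theorem}

Part (i) has an economic reading. Close to the terminal time, a gap between the two states of charge is costly, and the operators close it. Further from the terminal time, the same gap becomes valuable to \emph{both} operators, and their feedback widens it. They trade in opposite directions, and the fleet earns the locational price differences that its own trades create. At the time-to-go $\tau^*$, the value of a unit gap becomes infinite.

We call a pair $(\bW,\bc_2)$ \emph{fragile} if $\bG\succ0$ and, for every fixed $\bc_3$ and $c_4^3,\dots,c_4^N$, the lifespan with $c_4^1=c_4^2=g$ is $\cO(1/g)$ as $g\to\infty$. By Propositions~\ref{prop:equiv} and~\ref{prop:bench}, on any fixed horizon and for all large $g$, such a market has a unique open-loop equilibrium and no feedback equilibrium. Theorem~\ref{thm:stable}(ii) and the scaling \eqref{eq:scaling} immediately give the following.

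\begin{corollary}\label{cor:fragile}
If $(\bW,\bc_2)$ satisfies $\gamma_1=\gamma_2$ and \eqref{eq:schur} with $w>w^*(m)$, then it is fragile, and so are all sufficiently close pairs.
\end{corollary}

\section{Impact of Congestion}\label{sec:congestion}

We now exhibit fragile markets next to the markets covered by Proposition~\ref{prop:bench}(ii). The proofs are in Appendix~\ref{app:congestion}.

\subsection{A Four-Operator Market}

For $\eta\in[0,1)$, let
\begin{equation}\label{eq:ring}
\bW_\eta:=\begin{bmatrix}1&1&1&1-\eta\\ 1&1&1-\eta&1\\ 1&1-\eta&1&1\\ 1-\eta&1&1&1\end{bmatrix}.
\end{equation}
The four operators sit on a ring, and only opposite sites have a reduced effect on each other. At $\eta=0$ we recover the single-price market, for which $\tau^*=\infty$ whatever the penalties.

\begin{theorem}[Arbitrarily Weak Congestion]\label{thm:ring}
Let $\eta\in(0,1)$, $\bW=\bW_\eta$ and $\bc_2=\mathbf 0$. Fix any $T>0$, any $\bc_3$ and any $c_4^3,c_4^4$, and let $c_4^1=c_4^2=g$. Then $\tau^*=\cO(1/g)$ as $g\to\infty$. For all large $g$, the game on $[0,T]$ has a unique open-loop equilibrium and no equilibrium in feedbacks satisfying \eqref{eq:growth}.

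The same holds for all $(\bW,\bc_2)$ in a neighborhood of $(\bW_\eta,\mathbf 0)$ that depends only on $\eta$. For every $N>4$ there is also a fragile pair with all weights in $\{1-\eta,1\}$, in which the additional operators have a large rate penalty.
\end{theorem}

Consequently, global solvability for heterogeneous operators does not extend to any neighborhood of the all-ones matrix once $N\ge4$. Also, the horizon of order $1/c_4$ in Proposition~3.2 of \citet{HLZ} cannot be improved in its dependence on $c_4$.

\begin{remark}
The effect also occurs at the rate penalty $c_2=0.1$ of the numerical study in \citet{HLZ}, with weights in the range $[0.5,1]$ sampled there. For $\bW_{1/2}$ and $c_2^i=0.1$, one finds $\lambda_{\min}(\bG)=0.7$, $u=119/132$ and $v=799/352$. Hence $m\approx0.586$ and $w\approx0.684$, whereas $w^*(m)\approx0.640$, so this pair is fragile. This does not contradict their experiments, which keep $c_4$ fixed and equal across operators.
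\end{remark}

\subsection{Sharpness of the Semidefiniteness Condition}

Suppose that all operators have the same rate penalty $c_2$. Proposition~\ref{prop:bench} gives an open-loop equilibrium when $\lambda_{\min}(\bW)>-1-2c_2$, and a feedback equilibrium when $\lambda_{\min}(\bW)\ge-c_2$. The second bound cannot be moved toward the first by any amount.

\begin{theorem}\label{thm:sharp}
For every $c_2\ge0$ and $\epsilon>0$, there are $N$ and an $N\times N$ weight matrix $\bW$ with $\lambda_{\min}(\bW)\ge-c_2-\epsilon$ such that $(\bW,c_2\mathbf 1_N)$ is fragile.
\end{theorem}

The market in the proof consists of two zones, each with a single constrained operator, joined by one weak link.

\section{Asymptotic Behavior under Weak Congestion}\label{sec:asymptotics}

Finally, we determine how large the product of penalty and horizon must be for the four-operator market to lose its equilibrium.

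\begin{theorem}\label{thm:lifespan}
Let $\bW=\bW_\eta$, $\bc_2=\bc_3=\mathbf 0$ and $\bc_4=(g,g,0,0)^\top$ with $g>0$. Then $g\tau^*$ depends only on $\eta$, and
\[
\lim_{\eta\downarrow0}\ \eta\,\log(g\tau^*)=\frac{10\pi}{\sqrt{21}}\approx6.86.
\]
\end{theorem}

The proof is in Appendix~\ref{app:asymptotics}. At $\eta=0$, the solution approaches a self-similar regime that is attracting from one side only. For $\eta>0$, this regime disappears. The solution needs a time of order $1/\eta$, measured in $\log\tau$, to pass the place where the regime used to be. It follows that numerical experiments with moderate penalties and very weak congestion will not detect this instability. It appears as the terminal penalty is raised toward a hard constraint.

\section{Conclusion}\label{sec:conclusion}

Among markets with four or more heterogeneous operators, the single-price weight matrix lies on the boundary of the set of matrices for which the Riccati system is always globally solvable. Symmetric weights close to one and a strongly convex open-loop potential do not guarantee a feedback equilibrium of linear growth. When weights are estimated or sampled entry by entry, it is therefore worth enforcing $\bW+\diag(\bc_2)\succeq0$. By Theorem~\ref{thm:sharp}, no smaller uniform lower bound on the eigenvalues would do.

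Two questions remain open. We do not know whether blow-up occurs arbitrarily close to a single price with three operators. Our examples also use unequal terminal penalties, and we do not know whether blow-up can occur with $\bG\succ0$ when all operators have identical costs.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:riccati}}\label{app:riccati}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
Let $L^i_t(\balpha)$ denote the integrand in \eqref{eq:cost}. Under any admissible profile, Gronwall's inequality gives $\sup_t|\Xi_t|\le C(1+\sup_t|B_t|)$, so $\sup_t|\Xi_t|$ has Gaussian tails.

Suppose that $T<\tau^*$. The quadratic functions $V^i$ solve the HJB system on $[0,T]$. If operator $i$ uses $\alpha^i$ while the others use $\hat\balpha$, then It\^o's formula and \eqref{eq:foc} show that her cost is
\[
V^i(0,\Xi_0)+\gamma_i\,\E\int_0^T\big(\alpha^i_t-\hat\alpha^i(t,\Xi_t)\big)^2dt .
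\]
Hence $\hat\balpha$ is an equilibrium.

Conversely, let $\balpha$ be any feedback equilibrium, and let $\PP$ be the corresponding law on path space. The martingale representation property is preserved by a Girsanov transformation. So the conditional remaining cost $\mathcal Y^i$ of operator $i$ satisfies
\[
d\mathcal Y^i_t=-L^i_t(\balpha_t)\,dt+(\mathcal Z^i_t)^\top\Sigma\,dB_t
\]
for a square-integrable progressively measurable process $\mathcal Z^i=(\mathcal Z^i_0,\dots,\mathcal Z^i_N)$. Put $\Phi^i=\bar P^i-Q+(\bG\balpha)_i+\mathcal Z^i_i$. For a bounded progressively measurable $\delta$, the feedback $\alpha^i+\delta$ is admissible. It induces a law $\PP^\delta\sim\PP$ whose density has all moments, and Girsanov's theorem gives
\[
J^i(\alpha^i+\delta,\balpha^{-i})-J^i(\balpha)=\E^\delta\int_0^T(\delta_t\Phi^i_t+\gamma_i\delta_t^2)\,dt.
\]
Taking $\delta=-(2\gamma_i)^{-1}\Phi^i1_{\{|\Phi^i|\le n\}}$ for $n=1,2,\dots$ shows that $\Phi^i=0$ a.e.

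Fix $t_1\in[0,T)$ with $t_1>T-\tau^*$. On $[t_1,T]$, define $\mathcal D^i=\mathcal Y^i-V^i(t,\Xi_t)$ and $\mathcal U^i=\Sigma^\top(\mathcal Z^i-\nabla V^i(t,\Xi_t))$. Comparing $\Phi^i=0$ with \eqref{eq:foc} gives $|\balpha-\hat\balpha|\le C|\mathcal U|$. By It\^o's formula and the HJB system, $d\mathcal D^i=-\mathcal R^i\,dt+(\mathcal U^i)^\top dB$ and $\mathcal D^i_T=0$, where
\[
\mathcal R^i=L^i(\balpha)-L^i(\hat\balpha)+(\balpha-\hat\balpha)^\top\nabla_{\bs}V^i .
\]
Both profiles have linear growth on $[t_1,T]$, so $|\mathcal R|\le C_0(1+|\Xi|)|\mathcal U|$ for some $C_0$.

Suppose that $\mathcal D_{t_3}=0$, and let $t_1\le t_2<t_3$. Set $\Gamma_t=\exp\{2C_0^2\int_{t_2}^t(1+|\Xi_r|)^2dr\}$. By the Gaussian tail bound, $\Gamma_{t_3}\in L^4$ whenever $t_3-t_2$ is below a fixed positive constant. The stochastic integral in It\^o's formula for $\Gamma|\mathcal D|^2$ is then a martingale, and Young's inequality yields
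\[
\E|\mathcal D_{t_2}|^2+\tfrac12\E\int_{t_2}^{t_3}\Gamma_t|\mathcal U_t|^2dt\le0 .
\]
Finitely many such steps give $\mathcal U=0$ on $[t_1,T]$. Thus $\balpha_t=\hat\balpha(t,\Xi_t)$ a.s., for a.e.\ $t>\max\{0,T-\tau^*\}$. This proves uniqueness when $T<\tau^*$.

If $T\ge\tau^*$, we combine this identity with \eqref{eq:growth} and the fact that $\Xi_t$ has full support for $t>0$. It follows that $\bK$ is bounded on $[0,\tau^*)$. Given $\bK$, equation \eqref{eq:riccati} is linear in $\bP^i$, so the $\bP^i$ are bounded as well. This contradicts the definition of $\tau^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
(i) A unilateral open-loop deviation changes $J^i$ by the same amount as it changes
\[
\E\Big[\int_0^T\!\Big\{\tfrac12\balpha_t^\top\bG\balpha_t+\sum_j\big[(\bar P^j-Q_t)\alpha^j_t+c_3^j(S^j_t-\zeta^j(t))^2\big]\Big\}dt+\sum_jc_4^j(S^j_T-\zeta^j(T))^2\Big].
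\]
This is a continuous, strongly convex quadratic functional on a Hilbert space. The open-loop equilibria are its critical points, and there is exactly one.

(ii) A solution of $\bH'=\mathbf C-\bH\mathbf M-\mathbf M^\top\bH$ with $\mathbf C\succeq0$ and $\bH(0)\succeq0$ stays positive semidefinite, by variation of constants. We use this twice. First, let $\bH=(c_3^i\tau+c_4^i)\bE_i-\bP^i$. The identity $\bE_i\bA\bK=2\bE_i\bP^i-\gamma_i\bE_i\bK$ shows that $\bH$ solves such an equation with $\mathbf C=\gamma_i\bK^\top\bE_i\bK$ and $\mathbf M=(\bI-\bE_i)\bK$. This is the upper bound. Second, $\bH=\sum_i\bP^i$ solves such an equation with $\mathbf C=\diag(\bc_3)+\bK^\top\bA\bK$ and $\mathbf M=\bK$. If $\bA\succeq0$, then $\bP^i\succeq-\sum_{j\ne i}\bP^j$. Each $\bP^i$ is thus bounded on both sides on bounded intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\textbf{Step 1: Reduction to three equations.} Write $s_\pm=\frac12(s^1\pm s^2)$ and $\alpha_\pm=\frac12(\alpha^1\pm\alpha^2)$. We look for a solution in which every $\bP^i$ is supported on the block $D\times D$, with
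\[
\bs^\top\bP^1\bs=\gamma(Xs_-^2+2Zs_-s_++Ys_+^2),\qquad \bs^\top\bP^2\bs=\gamma(Xs_-^2-2Zs_-s_++Ys_+^2).
\]
Then $\balpha=-\bK\bs$ satisfies $(\bG\balpha)_j=0$ for $j\in F$. By \eqref{eq:schur},
\[
\alpha_-=-ks_-,\qquad\alpha_+=-hs_+,\qquad\text{where}\quad k:=\frac{X+Z}{u},\quad h:=\frac{Y+Z}{v},
\]
and $\balpha^\top\bA^1\balpha=\gamma\{(u-1)\alpha_-^2+2m\alpha_-\alpha_++(v-1)\alpha_+^2\}$. The equations for $\bP^1$ and $\bP^2$ both become
\begin{equation}\label{eq:XYZ}
X'=(u-1)k^2-2kX,\qquad Y'=(v-1)h^2-2hY,\qquad Z'=mkh-(k+h)Z.
\end{equation}
Only the first two columns of $\bK$ are nonzero. Hence the linear equations for $\bP^j$, $j\in F$, preserve the block support, and $\tau^*$ is the lifespan of \eqref{eq:XYZ}. By \eqref{eq:scaling} we may take $g=\gamma$, so that $X=Y=Z=1$ at $\tau=0$.

With $R:=2Z-X-Y$, direct substitution gives
\begin{equation}\label{eq:khR}
\begin{gathered}
uk'=-(1+u)k^2+mkh-(h-k)Z,\qquad vh'=-(1+v)h^2+mkh+(h-k)Z,\\
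R'=(h-k)^2-(k+h)R,\qquad 3Z=uk+Y+R .
\end{gathered}
\end{equation}
Since $v>1$, the inequalities $Y>0$ and $R\ge0$ are preserved. The upper bound in Proposition~\ref{prop:bench}(ii) gives $X,Y\le1$ and $(1-Z)^2\le(1-X)(1-Y)$. Therefore
\begin{equation}\label{eq:apriori}
X\le1,\qquad 0<Y\le1,\qquad |Z-1|\le\sqrt{1-X}.
\end{equation}
In particular, $\tau^*<\infty$ forces $X\to-\infty$. If $k$ has no zero, then $X>-Z\ge-1-\sqrt{1-X}$, so $X$ is bounded below and $\tau^*=\infty$. If $w\le m$, then $u\ge1$, so $X>0$ and again $\tau^*=\infty$. In Steps 2--4 we assume $w\ge m$, that is, $u\le1$.

\medskip\noindent
\textbf{Step 2: A zero of $k$ forces blow-up.} This step applies to any solution of \eqref{eq:XYZ} with $Y>0$ and $R\ge0$. At a zero of $k$, \eqref{eq:khR} gives $Z>0$, and hence $h>0$, $X=-Z<0$ and $uk'=-hZ<0$. So
\[
M:=\min\{-X,-uk\}
\]
is positive immediately afterwards. Suppose that $M>0$. If $Z\le0$, then $M=-X\le-uk$, and $(-X)'=(1-u)k^2+2kX\ge2M^2$. If $Z\ge0$, then $h>0$ and $M=-uk$, and \eqref{eq:khR} gives $(-uk)'\ge(1+u)k^2\ge2M^2$. Thus the locally Lipschitz function $M$ satisfies $M'\ge2M^2$ a.e. The solution blows up within a further time $1/(2M)$.

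\medskip\noindent
\textbf{Step 3: A planar system.} Up to the first zero of $k$, the solution lies in the cone $\mathcal C=\{k\ge0,\,Y\ge0,\,R\ge0\}$. By \eqref{eq:khR}, $Z$ and $h$ are positive on $\mathcal C\setminus\{0\}$, and $\mathcal T=\mathcal C\cap\{Z=1\}$ is a compact triangle. Because \eqref{eq:XYZ} is homogeneous and quadratic, the point $(X,Y,Z)/Z$ follows a polynomial vector field on the plane $\{Z=1\}$ in the time $d\hat\tau=Z\,d\tau$. The derivative $d\log Z/d\hat\tau$ is bounded on $\mathcal T$. So each finite piece of a planar orbit in $\mathcal T$ corresponds to a solution of \eqref{eq:XYZ} on a compact time interval.

We use the Poincar\'e--Bendixson theorem together with the fact that a periodic orbit encloses a stationary point \citep[Chapter~7]{Te}, in the following form.
\begin{itemize}
\item[(PB)] If a forward planar orbit stays in a compact convex set, then there is a stationary point either in its $\omega$-limit set or in the interior of the convex set.
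\end{itemize}

\medskip\noindent
\textbf{Step 4: Stationary points.} A stationary point in $\mathcal T$ is a ray on which $(X,Y,Z)'=-\lambda(X,Y,Z)$. By \eqref{eq:khR},
\[
(uk+vh)'=-(1+u)k^2-(1+v)h^2+2mkh<0,
\]
so $\lambda>0$. We choose the point of the ray with $\lambda=1$. Then
\begin{equation}\label{eq:stat}
(2k-1)X=(u-1)k^2,\qquad(2h-1)Y=(v-1)h^2,\qquad(k+h-1)Z=mkh.
\end{equation}
If $k=0$, then $X=0$ and $Z=0$, which is impossible. Hence $k>0$, $k+h>1$ and $h>1/2$. Set
\[
\nu:=w+\frac{m(h-k)}{k+h-1}.
\]
Insert $k'=-k$ and $Z=mkh/(k+h-1)$ into \eqref{eq:khR}, divide by $k$, and use the identity $h(2k-1)=(k+h-1)-(1-k)(2h-1)$. The result is $(1-k)(2-\nu)=1-m$. In the same way, $(1-h)(2+\nu)=1-m$. Therefore
\begin{equation}\label{eq:khnu}
k=1-\frac{1-m}{2-\nu},\quad h=1-\frac{1-m}{2+\nu},\quad h-k=\frac{2\nu(1-m)}{4-\nu^2},\quad k+h-1=\frac{4m-\nu^2}{4-\nu^2}.
\end{equation}
The definition of $\nu$ now reads
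\begin{equation}\label{eq:Psi}
w=\Psi_m(\nu):=\nu-\frac{2m(1-m)\nu}{4m-\nu^2}=\frac{\nu\,(2m(1+m)-\nu^2)}{4m-\nu^2}.
\end{equation}
Since $k+h>1$, either $\nu^2>4$ or $\nu^2<4m$. The first case gives $|\Psi_m(\nu)|>2>w$ and is excluded. If $-2\sqrt m<\nu\le0$, then $w>0$ forces $\nu^2>2m(1+m)>4m^2$. This gives $h<1/2$ and is also excluded. Hence $0<\nu<2\sqrt m$.

Conversely, let $\nu\in(0,2\sqrt m)$ solve \eqref{eq:Psi}. Then $\nu^2<2m(1+m)<(1+m)^2$, so \eqref{eq:khnu} defines $0<k<h<1$ with $k+h>1$. Put $Z=mkh/(k+h-1)$, $X=uk-Z$ and $Y=vh-Z$. Reversing the computation gives a stationary ray. It lies in the interior of $\mathcal C$, by \eqref{eq:stat} and the relation $(k+h-1)R=(h-k)^2$. So the stationary points in $\mathcal T$ correspond to the roots of \eqref{eq:Psi} in $(0,2\sqrt m)$.

On $[0,2\sqrt m)$, the function $\Psi_m$ is strictly concave, starts at $0$ and tends to $-\infty$. Its critical point solves $(4m-\nu^2)^2=2m(1-m)(4m+\nu^2)$, that is, $\nu^2=m(5-m-\Lambda)$. Substitution gives
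\begin{equation}\label{eq:max}
w^*(m)=\max_{0<\nu<2\sqrt m}\Psi_m(\nu),\qquad \Psi_m(2m)=m,\qquad \frac{d\Psi_m}{d\nu}(2m)=\frac{1-3m}{2(1-m)}.
\end{equation}
Also $\Psi_m(\nu)<\nu<\min\{2\sqrt m,1+m\}$ wherever $\Psi_m$ is positive on this interval. These facts prove the last sentence of the theorem.

If $w>w^*(m)$, then $\mathcal T$ contains no stationary point. By (PB) the orbit leaves $\mathcal T$, which it can do only through $k=0$. Step 2 gives $\tau^*<\infty$.

\medskip\noindent
\textbf{Step 5: Global existence for $m<w\le w^*(m)$.} As in the proof of Proposition~3.5 in \citet{HLZ}, we confine the orbit to a region, here one with a corner at a stationary point. Fix a root $\nu\in(0,2\sqrt m)$ of \eqref{eq:Psi}, and mark the values at the corresponding point \eqref{eq:stat} with a star. By \eqref{eq:max} and concavity, either $m>1/3$ and $\nu<2m$, or $m<1/3$ and $\nu>2m$.

While $k>0$, use the coordinates $\xi=h/k$ and $x=X/k$, and the time $dr=k\,d\tau$. Note that $Z/k=u-x$. From \eqref{eq:XYZ} and \eqref{eq:khR},
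\begin{align}
uv\,\frac{d\xi}{dr}&=(\xi-1)(u+v\xi)(u-x)+(v+uv+mu)\xi-(u+uv+mv)\xi^2,\label{eq:xi}\\
u\,\frac{dx}{dr}&=u(u-1)+x\big[(1-w)\xi-(2u-1)\big]-(\xi-1)x^2,\label{eq:x}\\
u\,\frac{d\log k}{dr}&=-1-(1-w)\xi+(\xi-1)x.\label{eq:logk}
\end{align}
The orbit starts at $(\xi,x)=(u/v,u/2)$, and $u/v<1<\xi_*$. It suffices to prove that $\xi<\xi_*$ while $k>0$. Indeed, $h$ is positive at a zero of $k$, so $k$ can then have no zero, and Step 1 applies. We observe from \eqref{eq:xi} that
\begin{equation}\label{eq:side}
\xi=\xi_*\ \text{ and }\ x>x_*\quad\Longrightarrow\quad d\xi/dr<0 .
\end{equation}

\emph{Case $m>1/3$.} Here $\nu<2m$, so $k_*>1/2$, and \eqref{eq:stat} gives $x_*<0$. The orbit starts in the quadrant $\{\xi<\xi_*,\,x>x_*\}$. On the line $x=x_*$, the right side of \eqref{eq:x} is affine in $\xi$ and vanishes at $\xi_*$. Its slope is
\[
x_*(1-w-x_*)=x_*\Big(\frac{Z_*}{k_*}-m\Big)=x_*\,\frac{m(1-k_*)}{k_*+h_*-1}<0 .
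\]
Thus $dx/dr>0$ on this line for $\xi<\xi_*$. Together with \eqref{eq:side}, this shows that the field points strictly inward on both sides of the quadrant. The corner is stationary and cannot be reached in finite time. So the orbit stays in the quadrant.

\emph{Case $m<1/3$.} Let $p:=R/Z=4-(u+v\xi)/(u-x)$. Then $p(0)=0$, and
\begin{equation}\label{eq:p}
p'=\frac{mkh}{Z}\big(\varphi(\xi)-p\big),\qquad\varphi(\xi):=\frac{(\xi-1)^2}{m\xi},\qquad p_*=\varphi(\xi_*)=\varphi(1/\xi_*).
\end{equation}
We claim that along the orbit
\begin{equation}\label{eq:claim}
\xi\le1/\xi_*\quad\Longrightarrow\quad p<p_* .
\end{equation}
At $\xi=1$, the right side of \eqref{eq:xi} equals $(v-u)(1-m)>0$. So the times at which $\xi\le1$ form an initial interval. On that interval $(2-u)k\ge(2-v)h$, and the identity
\[
(Y-Z)'=\tfrac12h\big[(2-u)k-(2-v)h\big]-\tfrac12(k+3h)(Y-Z)
\]
gives $Y\ge Z$. Equivalently $Z\le vh/2$, so $p\le2-2u/(v\xi)$. To prove \eqref{eq:claim}, it remains to show that $2-2u\xi_*/v<p_*$.

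Put $z=(\xi_*-1)/(\xi_*+1)$. By \eqref{eq:khnu}, $z=\nu(1-m)/(2+2m-\nu^2)$. Since $\nu>2m$, we have $z>m/(1+2m)$. The ratio $\Psi_m(\nu)/\nu$ is decreasing and equals $1/2$ at $\nu=2m$, so $w\le\nu/2\le(1+m)z/(1-m)$. Using $v\ge1+m$, we obtain
\[
2-\frac{2u\xi_*}{v}=\frac{4\,(w-(1+m)z)}{v(1-z)}\le\frac{4mz}{(1-m)(1-z)}<\frac{4z^2}{m(1-z^2)}=p_* .
\]
The strict inequality holds because $z/(1+z)>m/(1+3m)\ge m^2/(1-m)$ for $m\le1/3$. This proves \eqref{eq:claim}.

Now suppose that the orbit reaches the boundary of $\{\xi<\xi_*,\,p<p_*\}$ for a first time. If $\xi=\xi_*$ and $p<p_*$, then $x>x_*$, and \eqref{eq:side} gives a contradiction. If $p=p_*$ and $\xi<\xi_*$, then $1/\xi_*<\xi<\xi_*$ by \eqref{eq:claim}. So $p'<0$ by \eqref{eq:p}, again a contradiction. The corner is stationary and cannot be reached. Hence $\xi<\xi_*$ throughout.
\end{proof}

For the next proof we need the generalized principle of linearized stability \citep[Theorem~2.1 and Remarks~2.2]{PSZ}, in the following finite-dimensional form.
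\begin{itemize}
\item[(LS)] Suppose that a smooth vector field has a $d$-dimensional smooth manifold of zeros through a point. Suppose that its Jacobian at this point has the eigenvalue $0$ with algebraic multiplicity $d$, and that all other eigenvalues have negative real part. Then the point is Lyapunov stable.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
We keep the normalization $g=\gamma$. Since $w>m$, we have $u<1$, and so $\beta:=u/(1+u)<1/2$.

(i) By \eqref{eq:apriori}, $X\to-\infty$ and $|Y|+|Z|=o(|X|)$ as $\tau\uparrow\tau^*$. Hence $k\sim X/u$ and $(1/X)'\to(1+u)/u^2$. It follows that $(\tau^*-\tau)k\to-\beta$ and $(\tau^*-\tau)h\to0$. The matrix $\bK$ is linear in $(k,h)$, so
\[
\hat\bK:=(\tau^*-\tau)\bK\to\bz\bl^\top
\]
for a vector $\bz$ with $z_1=-z_2=\bl^\top\bz=-\beta$ and $(\bG\bz)_j=0$ for $j\in F$. In the time $-\log(\tau^*-\tau)$, the matrix $\hat\bP^i=(\tau^*-\tau)\bP^i$ has derivative
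\[
\hat\bK^\top\bA^i\hat\bK-\hat\bP^i-\hat\bP^i\hat\bK-\hat\bK^\top\hat\bP^i .
\]
This is a linear equation with convergent coefficients. The limiting linear part has the negative eigenvalues $-1$, $-1+\beta$ and $-1+2\beta$. Therefore $\hat\bP^i$ converges to the stationary point of the limiting equation, which is
\[
\bP^i_*=\pi_i\bl\bl^\top,\qquad\pi_i=\frac{\bz^\top\bA^i\bz}{1-2\beta}.
\]
The numerator equals $\gamma(u-1)\beta^2$ for $i\in D$ and $-\gamma_iz_i^2$ for $i\in F$. This gives (i).

(ii) Write \eqref{eq:riccati} with $\bc_3=\mathbf 0$ as $\bP'=\mathcal F(\bP)$, on the space of $N$-tuples of symmetric matrices. The map $\mathcal F$ is homogeneous and quadratic, and (i) shows that $\mathcal F(\bP_*)=\bP_*$. We compute the spectrum of $D\mathcal F(\bP_*)$ using the subspaces
\[
\mathcal V_0=\{(\omega_i\bl\bl^\top)_i:\omega\in\bbR^N\}\ \subset\ \mathcal V_1=\{(\bl\by_i^\top+\by_i\bl^\top)_i:\by_i\in\bbR^N\}.
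\]

\emph{The subspace $\mathcal V_0$.} For $\bP^i=\omega_i\bl\bl^\top$, we have $\bK=\bz(\omega)\bl^\top$ with $\bz(\omega)=2\bG^{-1}(\omega_j\ell_j)_j$. Moreover $\mathcal F^i(\bP)=f_i(\omega)\bl\bl^\top$, where
\[
f_i(\omega)=\bz(\omega)^\top\bA^i\bz(\omega)-2\omega_i\,\bl^\top\bz(\omega).
\]
With $\bm\pi=(\pi_i)_i$, we have $f(\bm\pi)=\bm\pi$ and $\bz(\bm\pi)=\bz$. Since $\bz(\omega)$ depends only on $(\omega_1,\omega_2)$, the Jacobian $Df(\bm\pi)$ is block triangular, and its $F\times F$ block is $2\beta\bI$. For the other block, write $\omega_{1,2}=\gamma(uk\pm v\delta)$. Then \eqref{eq:schur} gives
\[
f_{1,2}(\omega)/\gamma=-(1+u)k^2\pm2(m-v)k\delta+(v-1)\delta^2 .
\]
At $(k,\delta)=(-\beta,0)$, the eigenvalues of this block are $2$ and $2\beta(1-m/v)$. So $Df(\bm\pi)$ has the simple eigenvalue $2$, and all its other eigenvalues lie in $(0,1)$.

\emph{The quotients.} For a perturbation $\bH=(\bH^i)_i$, put $\tilde\bK=2\bG^{-1}\sum_j\bE_j\bH^j$. Then
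\[
(D\mathcal F(\bP_*)\bH)^i=\bl\bm\phi_i^\top+\bm\phi_i\bl^\top,\qquad \bm\phi_i=\tilde\bK^\top(\bA^i\bz-\pi_i\bl)-\bH^i\bz .
\]
The range lies in $\mathcal V_1$, so the induced map on the quotient by $\mathcal V_1$ is zero. If $\bH^i=\omega_i(\bl\by^\top+\by\bl^\top)$, then modulo multiples of $\bl$,
\[
\bm\phi_i\equiv\big[\bz(\omega)^\top(\bA^i\bz-\pi_i\bl)-\omega_i\,\bl^\top\bz\big]\by=\tfrac12\big(Df(\bm\pi)\omega\big)_i\,\by .
\]
The induced map on $\mathcal V_1/\mathcal V_0$ therefore consists of $N-1$ copies of $\frac12Df(\bm\pi)$. Altogether, $D\mathcal F(\bP_*)$ has the simple eigenvalue $2$, with eigenvector $\bP_*$, and the eigenvalue $1$ with algebraic multiplicity $N-1$. All other eigenvalues lie in $[0,1)$.

\emph{Stability.} Adjoin the constants $\sqrt{c_3^i}$ to the unknowns. Then \eqref{eq:riccati} becomes a homogeneous quadratic system $U'=\mathcal G(U;\bA)$, and $U_*=(\bP_*,\mathbf 0)$ satisfies $\mathcal G(U_*;\bA)=U_*$. The new variables only add zero eigenvalues to the Jacobian at $U_*$. In the time $|U|\,d\tau$, the direction $\Theta=U/|U|$ follows the field $\mathcal G(\Theta)-\langle\mathcal G(\Theta),\Theta\rangle\Theta$ on the unit sphere. The point $\Theta_*=U_*/|U_*|$ is a zero of this field. The Jacobian there is the map induced by $(D\mathcal G(U_*)-\bI)/|U_*|$ on the quotient by $U_*$. It has the eigenvalue $0$ with multiplicity $N-1$, and its other eigenvalues are negative.

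We also adjoin the symmetric matrix $\bA$ as a constant variable. This adds $d_0=N(N+1)/2$ zero eigenvalues. Now vary $\bA$, and vary $\bl$ in an affine hyperplane transversal to $\bl$. The formula for $f$ remains valid. Since $1$ is not an eigenvalue of $Df(\bm\pi)$, the implicit function theorem continues the solution of $f(\bm\pi)=\bm\pi$ smoothly in $(\bl,\bA)$. The direction of $\pi_1\bl\bl^\top$ determines $\bl$ smoothly within the hyperplane. We thus obtain a manifold of zeros of dimension $N-1+d_0$. By (LS), the point $(\Theta_*,\bA)$ is Lyapunov stable.

Let $\lambda=\langle\mathcal G(\Theta_*),\Theta_*\rangle=1/|U_*|$. By stability, there is an open neighborhood $\mathcal N$ of $(\Theta_*,\bA)$ such that, once $(\Theta,\bA)$ has entered $\mathcal N$, the inequality $|U|'\ge\frac\lambda2|U|^2$ holds for the rest of the lifespan. Such a solution blows up within a further time $2/(\lambda|U|)$. By (i), the unperturbed solution has $(\Theta,\bA)\in\mathcal N$ and $|U|>2/(\lambda\epsilon)$ at some time $\tau_1<\tau^*$. By continuous dependence on $[0,\tau_1]$, the same holds for all nearby data. This proves (ii).
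\end{proof}

\subsection{Proofs for Section \ref{sec:congestion}}\label{app:congestion}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
The matrix $\bG=\bW_\eta+\bI$ has eigenvalues $5-\eta$, $1+\eta$, $1+\eta$ and $1-\eta$, so $\bG\succ0$. Each of its four $2\times2$ blocks has the eigenvectors $(1,-1)$ and $(1,1)$. Hence \eqref{eq:schur} holds with $\gamma=1$ and
\begin{equation}\label{eq:ringparams}
u=1-\eta^2,\qquad v=3-\frac{(2-\eta)^2}{3},\qquad m=\frac{1+2\eta(1-\eta)}{3},\qquad w=\frac{(1+\eta)^2}{3}=m+\eta^2 .
\end{equation}
In particular, $1/3<m\le1/2$. From \eqref{eq:Psi},
\[
\Psi_m(\nu)-m=\frac{(2m-\nu)(\nu^2+m\nu-2m)}{4m-\nu^2}.
\]
This is nonpositive for $2m\le\nu<2\sqrt m$. For $\nu=2m-d$ with $0<d<2m$, we have $4m-\nu^2\ge4m(1-m)\ge2m$ and
\[
\nu^2+m\nu-2m=2m(3m-1)-d(5m-d)\le m\big[2(3m-1)-3d\big].
\]
By \eqref{eq:max}, it follows that
\[
w^*(m)-m\le\max_{d\ge0}\tfrac12d\big[2(3m-1)-3d\big]=\frac{(3m-1)^2}{6}=\tfrac23\eta^2(1-\eta)^2<\eta^2=w-m.
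\]
Corollary~\ref{cor:fragile} now gives the statements for $N=4$.

For $N>4$, add operators with weight $1$ to everybody and a common rate penalty $c$. For large $c$, the enlarged matrix $\bG$ is positive definite. It is invariant under the permutation $(1\,2)(3\,4)$, so its Schur complement has equal diagonal entries. As $c\to\infty$, the parameters $(m,w)$ converge to those in \eqref{eq:ringparams}. Since $w^*$ is continuous, Corollary~\ref{cor:fragile} applies for large $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\gamma=1+c_2$. Choose $w>0$ with $\gamma w\le\min\{\epsilon,1/2\}$, and set $m=w^2/4$. Then $w=2\sqrt m>w^*(m)$. Take $N=2n+2$ and divide $F$ into two groups $F_1,F_2$ of size $n$. Assign the weights
\[
w_{12}=\gamma w,\qquad w_{jl}=\frac1\gamma\quad(j\ne l\text{ in the same group}),\qquad w_{ij}=\sqrt{\frac{(1-m)(2\gamma^2+n-1)}{n}}\quad(i\in D,\ j\in F_i),
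\]
extend them symmetrically, and set all other off-diagonal weights to zero. For large $n$, all weights lie in $[0,1]$. On constant vectors, the block of $\bG$ belonging to one group has the eigenvalue $(2\gamma^2+n-1)/\gamma$. So the Schur complement has diagonal entries $2\gamma-\gamma(1-m)$, and \eqref{eq:schur} holds with the chosen $m$ and $w$.

Let $\bA_0$ be the matrix $\bA$ with the entries $w_{12}=w_{21}$ replaced by zero. It splits into two identical zones. In each zone, the group block has the eigenvalue $\gamma-1/\gamma\ge0$ on vectors with zero sum, and these vectors do not interact with the constrained operator. On constant vectors, it has the eigenvalue $(\gamma^2+n-1)/\gamma$. Eliminating this direction leaves the scalar
\[
\gamma-\gamma(1-m)\frac{2\gamma^2+n-1}{\gamma^2+n-1},
\]
which tends to $\gamma m>0$. Thus $\bA_0\succeq0$ for large $n$, and $\bA\succeq-\gamma w\bI$. It follows that $\lambda_{\min}(\bW)\ge-c_2-\epsilon$ and $\bG=\bA+\gamma\bI\succ0$. Corollary~\ref{cor:fragile} completes the proof.
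\end{proof}

\subsection{Proofs for Section \ref{sec:asymptotics}}\label{app:asymptotics}

\begin{proof}[Proof of Theorem \ref{thm:lifespan}]
By \eqref{eq:scaling}, we may take $g=1$. We use the notation of the proof of Theorem~\ref{thm:threshold}, with the parameters \eqref{eq:ringparams}. At $\eta=0$ we have $m=w=w^*(m)=1/3$, and the only root of \eqref{eq:Psi} in $(0,2\sqrt m)$ is $\nu=2/3$. So $\mathcal T$ contains exactly one stationary point. It is interior, with $k_*=1/2$, $h_*=3/4$ and $(\xi_*,x_*)=(3/2,0)$.

\medskip\noindent
\textbf{Step 1: A channel near the stationary point.} Put
\[
e:=\xi-\tfrac32+\tfrac{21}{20}x+\tfrac3{10}\eta,\qquad\varrho^2:=x^2+\eta^2,\qquad\mathcal Q(x,\eta):=\tfrac65\big(x+\tfrac\eta2\big)^2+\tfrac7{10}\eta^2 .
\]
At $(\xi,x,\eta)=(3/2,0,0)$ we have $uv=5/3$, and the right side of \eqref{eq:xi} has gradient $(-\frac53,-\frac74,-\frac12)$. The right side of \eqref{eq:x} is affine in $\xi$, and its expansion starts with $-\eta^2+x[\frac23(\xi-\frac32)-\eta]-\frac12x^2$. Thus, in a fixed neighborhood of this point and for some $C_1\ge1$,
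\begin{equation}\label{eq:local}
\Big|\frac{de}{dr}+e\Big|\le C_1(e^2+\varrho^2),\qquad\frac{dx}{dr}=-\mathcal Q(x,\eta)+\cO\big(\varrho|e|+\varrho^3\big).
\end{equation}
For small $\delta>0$ and $0\le\eta\le\delta$, define the channel $\{|x|\le\delta,\ |e|<2C_1\varrho^2\}$. On the boundary $|e|=2C_1\varrho^2>0$, the $r$-derivative of $|e|-2C_1\varrho^2$ is at most $-C_1\varrho^2+\cO(\varrho^3)<0$. Inside the channel, \eqref{eq:local} and \eqref{eq:logk} give
\begin{equation}\label{eq:channel}
\frac{dx}{dr}=-(1+\cO(\delta))\,\mathcal Q(x,\eta),\qquad\frac{d\log(1/k)}{dr}=(1/k)'=2+\cO(\delta),
\end{equation}
with absolute implied constants. So for $\eta>0$, an orbit in the channel stays there until $x$ reaches $-\delta$.

\medskip\noindent
\textbf{Step 2: Entry.} First let $\eta=0$. Then $X'=-2kX$, so $X>0$ at all times. Since $X$ would be negative at a zero of $k$, the orbit stays in the convex set $\mathcal T\cap\{X\ge0\}$. The only stationary point lies on the boundary of this set. By (PB), the orbit comes arbitrarily close to $(e,x)=(0,0)$, with $x>0$.

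Start from a point of the orbit that is sufficiently close to $(0,0)$. As long as $|e|\ge2C_1x^2$, the estimates \eqref{eq:local} give $d\log|e|/dr\le-1/3$ and $|d\log x/dr|=\cO(|e|^{1/2})$. So $e$ and $x$ stay small, while $|e|/x^2$ decays exponentially. The orbit is therefore inside the channel at some finite time $\tau_a$, with $x=x_0\in(0,\delta)$. By continuous dependence, for all small $\eta>0$ the orbit is in the channel at the same time $\tau_a$, with $x>x_0/2$ and with $k$ bounded above and away from zero.

\medskip\noindent
\textbf{Step 3: Passage.} Let $\tau_b$ be the subsequent time at which $x=-\delta$. We have
\[
\int_{-\infty}^\infty\frac{dx}{\mathcal Q(x,\eta)}=\frac{\pi}{\eta\sqrt{\frac65\cdot\frac7{10}}}=\frac{5\pi}{\sqrt{21}\,\eta}.
\]
The part of the integral outside $[-\delta,x_0/2]$ is $\cO_\delta(1)$ as $\eta\downarrow0$. By \eqref{eq:channel},
\begin{equation}\label{eq:passage}
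\log\frac1{k(\tau_b)}=(1+\cO(\delta))\frac{10\pi}{\sqrt{21}\,\eta}+\cO_\delta(1),\qquad\tau_b-\tau_a=\frac{1/k(\tau_b)-1/k(\tau_a)}{2+\cO(\delta)}.
\end{equation}

\medskip\noindent
\textbf{Step 4: Exit.} We show that $\tau^*-\tau_b\le C_\delta/k(\tau_b)$ for small $\eta$. By homogeneity, it suffices to bound uniformly the lifespan of solutions of \eqref{eq:XYZ} that start in the compact set
\[
\{k=1,\ x=-\delta,\ |e|\le4C_1\delta^2\}.
\]
For small $\delta$, these points lie in the interior of $\mathcal C$.

First let $\eta=0$. The initial points then have $\xi>3/2$. On the line $\xi=3/2$, equation \eqref{eq:xi} gives $d\xi/dr=-\frac{21}{20}x$, which is positive for $x<0$. For $\xi\ge3/2$ and $x<0$, equation \eqref{eq:x} gives $dx/dr=\frac23x(\xi-\frac32)-(\xi-1)x^2<0$. So while $k>0$, the orbit stays in the compact convex set $\mathcal T\cap\{X\le-\delta k\}$, which contains no stationary point. By (PB), $k$ has a zero. By Step 2 of the proof of Theorem~\ref{thm:threshold}, the solution then enters the open set $\{M>0\}$.

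Continuous dependence and compactness now give a constant $C$, depending on $\delta$, with the following property. For all small $\eta\ge0$, each of these solutions reaches $M\ge1/C$ by time $C$. It then blows up within a further time $C/2$, which proves the claim.

Combining this bound with \eqref{eq:passage}, we obtain
\[
\eta\log\tau^*=(1+\cO(\delta))\frac{10\pi}{\sqrt{21}}+\cO_\delta(\eta).
\]
Letting $\eta\downarrow0$ and then $\delta\downarrow0$ proves the theorem.
\end{proof}

\end{document}
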